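# DQ-UCB: A Multi-Agent Strategy with the Exact Optimal Regret for High-Dimensional Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies bandits whose rewards are vectors in $\mathbb R^d$ and whose best arm has the mean of largest Euclidean norm. Hua gave the regret bound $O(d\log T\sum_a1/\Delta_a)$ for this problem. Optimal constants are known for fixed instances, but they do not describe the cost of the dimension. This paper finds an explicit log-determinant formula for the optimal number of pulls of each suboptimal arm. An anytime algorithm attains it for all sub-Gaussian rewards, and a lower bound matches it for Gaussian rewards. Both relative errors vanish uniformly in the dimension, the means and the covariances. In particular, with variance proxy $\sigma^2I$ and best norm $r_*$, arm $a$ costs at most $(1+o(1))(2\sigma^2\log T/\Delta_a+\sigma^2\sqrt{8d\log T}/r_*)$, plus a constant number of rounds. The usual likelihood-ratio index and Gaussian Thompson Sampling are shown to miss the optimum by an unbounded factor.

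**Keywords:** Multi-Armed Bandit, High-Dimensional Rewards, Multi-Agent Learning, Lai–Robbins Bound, U-Statistic

## 1. Introduction

In sensor networks and system identification, an action often returns a vector of measurements and is judged by the length of its mean response. Hua [1] considered cooperating agents facing this problem. The main theorem there (Theorem 3) bounds the regret of the MHNIW algorithm by $O(d\log T\sum_a1/\Delta_a)$ as $T\to\infty$.

This paper determines the true dependence on the dimension, using an algorithm named Debiased Quadratic Upper Confidence Bound (DQ-UCB). Let arm $a$ have mean $\mu_a$ and variance proxy $\Sigma_a$, and let $r_*=\max_a\|\mu_a\|$. The optimal number of pulls of a suboptimal arm is $n_a^*(\log T)$, where

$$n_a^*(L)=\inf_s\frac{2L+\operatorname{tr}[(I-s\Sigma_a)^{-1}-I]+\log\det(I-s\Sigma_a)}{s\,[\,r_*^2-\mu_a^\top(I-s\Sigma_a)^{-1}\mu_a\,]}.\tag{1}$$

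The infimum runs over those $0<s<1/\|\Sigma_a\|$ that make the denominator positive. There are three contributions.

1. With $M$ agents, DQ-UCB pulls arm $a$ at most $(1+C/\sqrt{\log T})\,n_a^*(\log T)+CM$ times in expectation. This holds at every horizon, with an absolute constant $C$ (Theorem 2).
2. On Gaussian instances, every uniformly efficient policy needs $(1-o(1))\,n_a^*(\log T)$ pulls, even when the dimension grows with $T$ (Theorem 3 and Corollary 2).
3. Two standard rules for fixed dimension need at least about $d$ pulls on an instance where about $2\sqrt{d\log T}$ suffice (Proposition 1).

## 2. Related works

Lai and Robbins [2], and Burnetas and Katehakis [3] for multiparameter models, identified the optimal coefficient of $\log T$ on a fixed instance. Müller and coauthors [4–6] obtained it for the norm objective with two-dimensional Gaussian rewards, including the case of an unknown scalar variance. Other functionals of the reward law are treated in [7], and Chang [8] gives optimal constants for continuous functionals of scalar rewards. These optimality results fix the instance before letting $T$ grow, so the cost of the dimension is hidden in an $o(\log T)$ remainder. That remainder can be the dominant term.

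In hypothesis testing, it is classical that a norm can be tested with order $\sqrt d$ samples, and that weighted quadratic statistics should be paired with random alternatives [9, 10]. Removing the diagonal of the statistic is also standard [11]. The closest result is by Blanchard and Fermanian [12], who find separation rates for general covariance, up to constant factors at a fixed error level. Their confidence width contains a term of order $\|\Sigma\|_F\log(1/\delta)/n$. Formula (1) requires the sharp dependence on $\delta$, with its constant.

Several other tools are borrowed. Gaussian comparison for diagonal-free quadratic forms by repeated conditioning appears in [13]. Geometrically spaced sample sizes appear in UCB2 [14]. The lower bound combines the change of measure of [2] with a coupling modelled on the Gaussian test channel of rate-distortion theory [15]. To the author's knowledge, formula (1) and the two uniform bounds are new.

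## 3. Problem formulation

There are $K\ge2$ arms and $M\ge1$ agents. Each arm $a$ has an i.i.d. sequence of rewards in $\mathbb R^d$ with mean $\mu_a$, and these sequences are independent. In each round the agents choose arms simultaneously, receive the next unused rewards, and share them. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants.

**Assumption 1.** *For each arm, a positive definite matrix $\Sigma_a$ is known such that its reward $X$ satisfies*

$$\mathbb Ee^{u^\top(X-\mu_a)}\le e^{u^\top\Sigma_au/2}\qquad\text{for all }u\in\mathbb R^d.$$

The true covariance need not be known. If only an eigenvalue bound $\sigma^2$ on the proxy is available, as in [1], take $\Sigma_a=\sigma^2I$. The boundedness and positivity assumptions of [1] are not needed. An instance is called *Gaussian* if each arm has law $\mathcal N(\mu_a,\Sigma_a)$.

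**Definition 1.** *Put $\Delta_a=r_*-\|\mu_a\|$ and $\Gamma_a=r_*^2-\|\mu_a\|^2$. Let $N_a(T)$ count the pulls of arm $a$ by all agents in $T$ rounds. The regret is $R(T)=\sum_a\Delta_a\mathbb EN_a(T)$.*

Theorems 2 and 3 concern each $\mathbb EN_a(T)$ separately. They therefore also apply when a suboptimal pull is charged the distance between mean vectors, as in the pseudocode of [1].

**Definition 2.** *Consider one arm with mean $\mu$ and proxy $\Sigma$, and a level $r>\|\mu\|$. Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. For $0<s<1/\|\Sigma\|$, put*

$$x_j=s\lambda_j,\qquad w_j=\frac{x_j}{1-x_j},\qquad B_s=(I-s\Sigma)^{-1},$$

$$h(s)=\frac12\sum_j[w_j+\log(1-x_j)],\qquad g(s)=\frac s2\,(r^2-\mu^\top B_s\mu),$$

$$b(s)=\sum_j\frac{w_j^2\mu_j^2}{\lambda_j},\qquad v(s)=\sum_jw_j^2.$$

*For $L>0$, define*

$$n^*(L;r)=\inf_{s:\,g(s)>0}\frac{L+h(s)}{g(s)}.$$

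*Write $\Delta=r-\|\mu\|$ and $\Gamma=r^2-\|\mu\|^2$.*

Formula (1) is $n^*(L;r_*)$ for arm $a$.

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Overview

The agents estimate $\|\mu\|^2$ directly. Given the first $n\ge2$ rewards of an arm, set $\tilde s=s(n-1)/n$ and

$$U_n(s)=\frac1{n(n-1)}\sum_{i\ne k}X_i^\top B_{\tilde s}X_k.$$

Omitting the terms $i=k$ removes the bias caused by the unknown covariance. The weight $B_{\tilde s}$ makes one exponential inequality valid for every direction of $\mu$.

#### 4.1.2. Basis

**Lemma 1.** *Write $n^*=n^*(L;r)$.*

*(i) The infimum is attained, and a minimizer $s$ satisfies*

$$h(s)\le L,\qquad n^*b(s)+v(s)=2(L+h(s))\le4L,\qquad n^*s\|B_s\mu\|^2+v(s)=n^*sr^2.$$

*(ii) For $c\ge1$, $\ \sqrt c\,n^*\le n^*(cL;r)\le c\,n^*$.*

*(iii) If $\rho^2-\|\mu\|^2=c\Gamma$ with $c\ge1$, then $n^*(L;\rho)\ge n^*/c^2$.*

*(iv) One has*

$$\frac{2\|\Sigma\|_F\sqrt L}{\Gamma}\le n^*\le\frac{2\|\Sigma\|L}{\Delta^2}+\frac{\|\Sigma\|_F\sqrt{8L}}{\Gamma}.$$

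*If $\Sigma=\sigma^2I$, then also $n^*\ge2\sigma^2L/\Delta^2$.*

*Proof.* The expansion $w_j+\log(1-x_j)=\sum_{k\ge2}(1-1/k)x_j^k$ gives

$$\frac{s^2\|\Sigma\|_F^2}4\le h(s)\le\min\Big\{\frac{v(s)}4,\ \frac{s^2\|\Sigma\|_F^2}{2(1-s\|\Sigma\|)}\Big\}.\tag{2}$$

The same expansion and the monotonicity of $g(s)/s$ give

$$h(\theta s)\le\theta^2h(s),\qquad g(\theta s)\ge\theta g(s)\qquad(0<\theta\le1).\tag{3}$$

(i) The set $\{g>0\}$ is an open interval. At each end, either $g\to0$, or $h\to\infty$ with $g$ bounded. So there is an interior minimizer, at which $n^*g=L+h$ and $n^*g'=h'$. Differentiation gives

$$2sh'=v,\qquad 2g'=r^2-\|B_s\mu\|^2,\qquad 2(g-sg')=b.$$

Both identities follow. By (2), $4h\le v\le2(L+h)$, so $h\le L$.

(ii) The upper bound is immediate. For the lower bound, (3) shows that

$$\frac{L+h(s/\sqrt c)}{g(s/\sqrt c)}\le\frac{cL+h(s)}{\sqrt c\,g(s)}.$$

(iii) Write $2g(s)=s(\Gamma-q(s))$, where $q(s)=\sum_jw_j\mu_j^2$ is convex and $q(0)=0$. Then $2g(s/c)\ge c^{-2}s(c\Gamma-q(s))$, while $h(s/c)\le h(s)$. Take the infimum over $s$.

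(iv) By (2) and $g\le s\Gamma/2$, the ratio is at least $(2L/s+s\|\Sigma\|_F^2/2)/\Gamma$. This gives the first lower bound. Now rescale so that $\|\Sigma\|=1$. If $\Sigma=I$, then $2g(s)=sr^2-s\|\mu\|^2/(1-s)\le\Delta^2$, which gives the second.

For the upper bound, put $F=\|\Sigma\|_F$ and

$$n=\frac{2L}{\Delta^2}+\frac{F\sqrt{8L}}\Gamma,\qquad\alpha=\sqrt{nr^2+F^2},\qquad\beta=\sqrt{n\|\mu\|^2+F^2}.$$

Since $\Gamma\ge\Delta\|\mu\|$, one has $\beta\le\sqrt{2L}\|\mu\|/\Delta+F$. Hence

$$\alpha^2-\beta^2=n\Gamma=2L+2\sqrt{2L}\,\big(\sqrt{2L}\|\mu\|/\Delta+F\big)\ge2L+2\sqrt{2L}\,\beta,$$

so $\alpha-\beta\ge\sqrt{2L}$. At $s=1-\beta/\alpha$, inequality (2) gives

$$2(ng-h)\ge s\alpha^2-\frac s{1-s}\beta^2=(\alpha-\beta)^2\ge2L.$$

Therefore $n^*\le n$. □

**Lemma 2.** *Fix $n\ge2$ and $s$. Put $\omega=\max_jw_j$ and*

$$W=\frac{(n-1)s}2U_n(s),\qquad G=\frac{(n-1)s}2\|\mu\|^2-W-h(s),\qquad D_1=\frac{(n-1)s}2\mu^\top(B_{\tilde s}-I)\mu.$$

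*Then:*

*(i) $\mathbb Ee^G\le1$;*

*(ii) $\mathbb Ee^{G/2}\le\exp(-D_1/(4+2\omega))$;*

*(iii) $\mathbb Ee^{\theta(W-\mathbb EW)}\le\exp(\theta^2[nb(s)+v(s)])$ for $0\le\theta\le1/(2\omega)$.*

*Proof.* The statistic $W$ is affine in each $X_i$ when the others are fixed. By Assumption 1 and Tonelli's theorem, replacing the $X_i$ one at a time by independent $\mathcal N(\mu,\Sigma)$ vectors cannot decrease $\mathbb Ee^{-\theta W}$, for any real $\theta$. The replacement leaves $\mathbb EW$ unchanged.

Let $\tilde x_j,\tilde w_j$ be the values of $x_j,w_j$ at $\tilde s$, and put $m_j=\sqrt{n/\lambda_j}\,\mu_j$. For Gaussian samples, separating the sample mean from the sample variance gives

$$W=\frac12\sum_j\tilde w_j\Big[(m_j+\zeta_j)^2-\frac{\chi_j}{n-1}\Big],$$

with independent $\zeta_j\sim\mathcal N(0,1)$ and $\chi_j\sim\chi^2_{n-1}$. Thus, whenever $-1<\theta\tilde w_j<n-1$ for all $j$,

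$$\log\mathbb Ee^{-\theta(W-\mathbb EW)}\le\frac12\sum_j\frac{\theta^2\tilde w_j^2m_j^2}{1+\theta\tilde w_j}+\psi(\theta),\tag{4}$$

where

$$\psi(\theta)=-\frac12\sum_j\Big[\log(1+\theta\tilde w_j)+(n-1)\log\Big(1-\frac{\theta\tilde w_j}{n-1}\Big)\Big].$$

The choice of $\tilde s$ gives $1-\tilde w_j/(n-1)=(1-x_j)/(1-\tilde x_j)=(1+w_j/n)^{-1}$. So (4) applies for $0\le\theta\le1$, and

$$\psi(1)=\frac12\sum_j[n\log(1+w_j/n)+\log(1-x_j)]\le h(s).$$

By convexity, $\psi(1/2)\le h(s)/2$. Moreover,

$$G=-(W-\mathbb EW)-D_1-h(s),\qquad D_1=\frac12\sum_j\frac{\tilde w_j^2m_j^2}{1+\tilde w_j}.$$

Taking $\theta=1$ in (4) proves (i). Taking $\theta=1/2$ gives

$$\log\mathbb Ee^{G/2}\le-\frac14\sum_j\frac{\tilde w_j^2m_j^2}{(1+\tilde w_j)(2+\tilde w_j)},$$

which proves (ii).

For (iii), apply (4) at $-\theta$. For $0\le y\le1/2$, use $-\log(1-y)\le y+y^2$ and $-(n-1)\log(1+y/(n-1))\le-y+y^2/2$. The right side of (4) is then at most $\theta^2\sum_j\tilde w_j^2(m_j^2+1)$. Finally, $\tilde w_j\le w_j$. □

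#### 4.1.3. Main part

For an integer $p\ge2$, define a grid and an index by

$$S_p=\{s=e^{-k/p}/\|\Sigma\|:\ k=1,2,\dots,\ h(s)\le p^2\},$$

$$I_{n,p}=\min_{s\in S_p}\Big[U_n(s)+\frac{2(p^2+h(s))}{(n-1)s}\Big].\tag{5}$$

The minimum exists because the second term diverges as $s\to0$. On this grid, $\omega\le1/(e^{1/p}-1)\le p$.

**Theorem 1.** *For all $n\ge2$, $p\ge2$ and $r>\|\mu\|$,*

$$\mathbb P(I_{n,p}<\|\mu\|^2)\le Cp^2e^{-p^2},\tag{6}$$

$$\mathbb P(I_{n,p}\ge r^2)\le2\exp\Big[-\frac p{64}\Big(\frac{n-1}{n^*(p^2;r)}-1\Big)\Big].\tag{7}$$

*Proof.* The event in (6) implies $G>p^2$ for some $s\in S_p$. Let $D(s)=-\mathbb EG=D_1+h(s)>0$. This is a power series in $s$ with nonnegative coefficients, starting at degree two. Its values at consecutive grid points therefore differ by a factor of at least $e^{2/p}$. Split the grid into three parts.

- *Points with $D\le1$.* Lemma 2(i) gives $\mathbb E(e^G-1-G)\le D$. By Markov's inequality, $\mathbb P(G>p^2)\le2De^{-p^2}$. These bounds sum to at most $2pe^{-p^2}$.
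- *Points with $1<D\le8p^3$.* There are at most $1+\frac p2\log(8p^3)$ of them. Each contributes at most $e^{-p^2}$ by Lemma 2(i).
- *Points with $D>8p^3$.* Here $D_1\ge D/2$, so Lemma 2(ii) gives $\mathbb P(G>p^2)\le e^{-D/(8p)}$. The $k$-th such point, counted from $k=0$, has $D\ge8p^3(1+2k/p)$. These bounds sum to at most $2e^{-p^2}$.

Adding the three parts proves (6).

For (7), put $y=(n-1)/n^*(p^2;r)$ and $u=p(y-1)$. The claim is trivial if $u<2$, so assume $u\ge2$. Let $s^*$ be a minimizer for $L=p^2$. By Lemma 1(i), some $s\in S_p$ satisfies $e^{-1/p}s^*<s\le s^*$.

At this $s$, the event $I_{n,p}\ge r^2$ implies

$$W-\mathbb EW\ge(n-1)g(s)-p^2-h(s)\ge(p^2+h(s^*))(ye^{-1/p}-1)\ge p(u/2-1).$$

The first step uses $B_{\tilde s}\preceq B_s$, the second uses (3), and the third uses $e^{-1/p}\ge1-1/p$.

The functions $b$ and $v$ are increasing and $n\le2(n-1)$, so Lemma 1(i) gives $nb(s)+v(s)\le8yp^2$. Apply Lemma 2(iii) with $\theta=1/(16p)$. Since $y\le1+u/2$, the probability is at most

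$$\exp\Big(-\frac u{32}+\frac1{16}+\frac y{32}\Big)\le2e^{-u/64}.\qquad\square$$

### 4.2. Agent strategy

The agents share their data and break ties in the same way, so they all choose the same arm in each round. Round $t$ belongs to phase

$$p(t)=\lceil\sqrt{\log t}\,\rceil+1.$$

In phase $p$, indices are evaluated only at the sample sizes

$$n_{p,i}=M\lceil2e^{i/p}\rceil,\qquad i=0,1,\dots$$

Write $I_{a,n,p}$ for the index (5) computed from the first $n$ rewards of arm $a$.

### 4.3. Algorithm

**Algorithm 1 (DQ-UCB).**

1. In the first $2K$ rounds, every agent pulls every arm twice.
2. In each round $t>2K$:
   - Set $p=p(t)$.
   - For each arm $a$, let $n_a$ be the largest $n_{p,i}$ not exceeding $N_a(t-1)$.
   - All agents pull the lowest-numbered arm maximizing $I_{a,n_a,p}$.

The algorithm does not use the horizon. In the eigenbasis of $\Sigma_a$, each $U_n(s)$ is computed in $O(d)$ operations from the coordinatewise sums and sums of squares.

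## 5. Results and discussion

### 5.1. Statement

The results of this subsection are proved in the Appendix.

**Theorem 2.** *Under Assumption 1, for every $T\ge2$ and every suboptimal arm $a$, DQ-UCB satisfies*

$$\mathbb EN_a(T)\le\Big(1+\frac C{\sqrt{\log T}}\Big)n_a^*(\log T)+CM.$$

**Corollary 1.** *The regret of DQ-UCB satisfies*

$$R(T)\le\Big(1+\frac C{\sqrt{\log T}}\Big)\sum_{a:\Delta_a>0}\Big[\frac{2\|\Sigma_a\|\log T}{\Delta_a}+\frac{\|\Sigma_a\|_F\sqrt{8\log T}}{r_*+\|\mu_a\|}\Big]+CM\sum_a\Delta_a.$$

**Theorem 3.** *Fix a Gaussian instance, a suboptimal arm $a$, a horizon $T$ and any policy. Let $L\ge1$ and $\varepsilon=L^{-1/5}$. Suppose that $\mathbb P(N_a(T)\le MT/2)\le e^{-L}$ whenever $\mu_a$ is replaced by a vector $\nu$ with*

$$\varepsilon\Gamma_a\le\|\nu\|^2-r_*^2\le3\varepsilon\Gamma_a.$$

*Then, on the original instance,*

$$\mathbb EN_a(T)\ge(1-200\varepsilon)\min\{n_a^*(L),\,MT/2\}.$$

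To state the match between the two bounds, let the instance depend on $T$. Write $\Delta_{\min}$ for its smallest positive gap. Call a sequence of instances *subpolynomial* if

$$KM\big(1+\max_a\|\Sigma_a\|_F/\Delta_{\min}^2\big)=T^{o(1)}.$$

With fixed gaps and proxy $\sigma^2I$, this allows any $d=T^{o(1)}$, whether $d/\log T$ tends to zero, to a constant or to infinity. Call a policy *uniformly efficient* if its expected number of suboptimal pulls is at most $T^{o(1)}$ along every subpolynomial sequence of Gaussian instances. This is the uniform version of the condition in [2].

**Corollary 2.** *DQ-UCB is uniformly efficient. Along every subpolynomial sequence of Gaussian instances, every uniformly efficient policy satisfies*

$$\mathbb EN_a(T)\ge(1-o(1))\,n_a^*(\log T),$$

*uniformly over suboptimal arms. DQ-UCB attains this bound, up to the additive term $O(M)$.*

### 5.2. Comparison

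**With MHNIW.** For $\Sigma_a=\sigma^2I$, Corollary 1 replaces the term $d\log T/\Delta_a$ of [1] by

$$\frac{2\sigma^2\log T}{\Delta_a}+\frac{\sigma^2\sqrt{8d\log T}}{r_*+\|\mu_a\|}.$$

The dimension multiplies neither $\log T$ nor $1/\Delta_a$. By Lemma 1(iv) and Corollary 2, both terms are necessary up to constants, and (1) gives their exact combination. Neither term grows with the number of agents.

**With fixed-dimension optimality.** For a fixed instance, $n_a^*(L)/L\to1/\sup_sg(s)$. Strong duality holds for a quadratic program with one strictly feasible quadratic constraint [16, Appendix B]. It gives

$$\sup_sg(s)=\inf_{\|\nu\|\ge r_*}\tfrac12(\nu-\mu_a)^\top\Sigma_a^{-1}(\nu-\mu_a).$$

So (1) recovers the classical Kullback–Leibler constant. The standard rules designed to reach that constant fail when $d$ grows.

**Proposition 1.** *Let $M=1$ and $K=2$, with Gaussian arms of covariance $I$, $\|\mu_1\|=1$ and $\mu_2=0$. Let $d/\log T\to\infty$ and $d=o(T)$. Consider a policy that pulls each arm once and then maximizes one of the scores*

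$$\|\bar X_{a,n}\|+\sqrt{2f(t)/n},\qquad\qquad\|\bar X_{a,n}+\xi_{a,t}/\sqrt n\|.$$

*Here $n=N_a(t-1)$, $\bar X_{a,n}$ is the sample mean, $0\le f(t)\le C\log T$, and the $\xi_{a,t}$ are independent $\mathcal N(0,I)$ vectors. These are the likelihood-ratio index and flat-prior Thompson Sampling. Both have $\mathbb EN_2(T)\ge(1-o(1))d$. DQ-UCB has $\mathbb EN_2(T)\le(2+o(1))\sqrt{d\log T}$.*

*Proof.* Fix $0<\delta<1/3$. For fixed $(a,n,t)$, the vector inside the norm is $\mu_a$ plus $\mathcal N(0,cI/n)$ noise, with $c\in\{1,2\}$. Apply chi-square concentration and a union bound over the $2T^2$ triples. With probability $1-o(1)$, every noise norm lies between $(1-\delta)\sqrt{d/n}$ and $2\sqrt{d/n}$.

On this event, suppose that $N_2(T)\le(1-3\delta)d$. Then the score of arm 2 is always at least $(1-\delta)/\sqrt{1-3\delta}>1$. After round $T/2$, arm 1 has at least $T/3$ samples, so its score is $1+o(1)$. Arm 2 is therefore pulled in every such round, contradicting $d=o(T)$. Letting $\delta\to0$ proves the lower bound.

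For DQ-UCB, take $s=2\sqrt{(\log T)/d}$ in (1) and apply Theorem 2. □

## 6. Conclusion

### 6.1. Main part

Formula (1) extends the Lai–Robbins formula for the norm objective to growing dimension and arbitrary covariance. DQ-UCB attains it without knowing the horizon and without assuming Gaussian rewards. The optimality claim concerns Gaussian instances, and narrower reward classes may allow smaller regret. The absolute constants have not been optimized, and no numerical experiments are reported.

### 6.2. Future work

Two questions remain open here.

1. The relative errors are of order $L^{-1/2}$ in the upper bound and $L^{-1/5}$ in the lower bound. The true second-order term is not determined.
2. The proxies $\Sigma_a$ are given. The exact cost of learning them in high dimension is not determined.

## Appendix

### A. Overview

Lemma 3 bounds the last sample size at which a suboptimal arm can look optimal. Lemma 4 constructs a random alternative mean that is hard to distinguish from the true one. A single alternative would give only the classical bound, without the term $h$.

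### B. Lemma

**Lemma 3.** *Let $a$ be suboptimal and let $\bar p\ge2$ be an integer. With $\sup\emptyset=0$, define*

$$\tau=\sup\{2Me^{(i+1)/p}:\ 2\le p\le\bar p,\ i\ge0,\ I_{a,n_{p,i},p}\ge r_*^2\}.$$

*Then $\mathbb E\tau\le2+(1+C/\bar p)\,n_a^*(\bar p^2)$.*

*Proof.* Put $\kappa=n_a^*(\bar p^2)/\bar p$. Lemma 1(ii) gives $n_a^*(p^2)\le p\kappa$ for $p\le\bar p$. By (7),

$$\mathbb P(I_{a,n,p}\ge r_*^2)\le2\exp\Big[-\frac1{64}\Big(\frac{n-1}\kappa-p\Big)\Big].$$

Fix $u\ge0$ and $p$. List the integers $i\ge0$ with $2Me^{(i+1)/p}>2+\kappa(\bar p+u)$ in increasing order, counting from $k=0$. Since $2e^{-1/p}>1$, the $k$-th satisfies $n_{p,i}-1\ge e^{(k-1)/p}\kappa(\bar p+u)$. Hence

$$\frac{n_{p,i}-1}\kappa-p\ge\Big(1+\frac{k-1}p\Big)(\bar p+u)-p\ge k-1+\frac{\bar p-p+u}2.$$

Summing the geometric series in $k$ and in $\bar p-p$ gives

$$\mathbb P\big(\tau>2+\kappa(\bar p+u)\big)\le Ce^{-u/128}.$$

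Integration over $u$ yields $\mathbb E\tau\le2+\kappa(\bar p+C)$. □

**Lemma 4.** *In the setting of Definition 2, let $\varepsilon=L^{-1/5}\le1/12$ and*

$$\mathcal A=\{\nu:\ \varepsilon\Gamma\le\|\nu\|^2-r^2\le3\varepsilon\Gamma\}.$$

*There is a real number $n\ge(1-10\varepsilon)\,n^*(L;r)$ with the following property. If a measurable $\phi:\mathbb R^d\to[0,1]$ has mean at most $e^{-L}$ under $\mathcal N(\nu,\Sigma/n)$ for every $\nu\in\mathcal A$, then its mean under $\mathcal N(\mu,\Sigma/n)$ is at most $177\varepsilon$.*

*Proof.* Put

$$L_0=(1-6\varepsilon)L\ge L/2,\qquad\rho^2=r^2+2\varepsilon\Gamma,\qquad n=n^*(L_0;\rho).$$

Parts (ii) and (iii) of Lemma 1 give $n\ge(1-6\varepsilon)(1+2\varepsilon)^{-2}n^*(L;r)$, which implies the stated bound on $n$.

Let $s$ be a minimizer for $(L_0,\rho)$. Choose the signs of the eigenvectors so that $m_j=\sqrt{n/\lambda_j}\,\mu_j\ge0$. Lemma 1(i) becomes

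$$\sum_jw_j^2(m_j^2+1)=2(L_0+h(s))\le4L_0,\qquad\sum_j\frac{x_j(m_j^2+x_j)}{(1-x_j)^2}=ns\rho^2.\tag{8}$$

Multiply coordinate $j$ of the observation by $\sqrt{n/\lambda_j}$, and regard $\phi$ as a function of the result. The observation then has law $\mathcal N(m,I)$ under $\mu$. Under $\nu$ it has law $\mathcal N(V,I)$, where $V_j=\sqrt{n/\lambda_j}\,\nu_j$.

**The coupling.** Let all $\xi_j,\zeta_j$ be independent standard normal variables. Call $j$ *light* if $w_j\le1/\varepsilon$, and *heavy* otherwise. Define

$$V_j=\frac{m_j+\sqrt{x_j}\,\xi_j}{1-x_j},\qquad Z_j=(1-x_j)V_j+\sqrt{1-x_j}\,\zeta_j\qquad(j\text{ light}),$$

$$V_j=\frac{\sqrt{m_j^2+x_j}}{1-x_j},\qquad Z_j=m_j+\zeta_j\qquad(j\text{ heavy}).$$

Then $Z\sim\mathcal N(m,I)$, and $V$ defines a random alternative $\nu$.

**The norm of the alternative.** Let $Y=ns\|\nu\|^2=\sum_jx_jV_j^2$. By (8), $\mathbb EY=ns\rho^2$ and

$$\operatorname{Var}Y=\sum_{j\text{ light}}w_j^2(1+w_j)^2(4m_j^2x_j+2x_j^2)\le64L_0/\varepsilon^2.$$

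With $g$ taken at level $\rho$, one has $L_0\le ng(s)\le ns(1+2\varepsilon)\Gamma/2\le ns\Gamma$. Chebyshev's inequality gives

$$\mathbb P(\nu\notin\mathcal A)\le\mathbb P(|Y-\mathbb EY|>\varepsilon L_0)\le\frac{64}{\varepsilon^4L_0}\le128\varepsilon.\tag{9}$$

**The likelihood ratio.** Let $\Lambda=\sum_j\Lambda_j$ be the log ratio of the conditional density of $Z$ given $V$ to the $\mathcal N(V,I)$ density, evaluated at $Z$. The terms $\Lambda_j$ are independent. Put

$$e_j=\tfrac12[w_j^2(m_j^2+1)-w_j-\log(1-x_j)].$$

By (8), $\sum_je_j=L_0$.

For light $j$,

$$2\Lambda_j=-\log(1-x_j)-x_j\zeta_j^2+x_j^2V_j^2-2x_j\sqrt{1-x_j}\,V_j\zeta_j.$$

The identity $w_j^2x_j-x_j=w_j^2-w_j$ gives $\mathbb E\Lambda_j=e_j$. The three random terms are uncorrelated, so

$$\operatorname{Var}\Lambda_j\le\tfrac14\operatorname{Var}(x_jV_j^2)+2w_j^2(m_j^2+1).$$

For heavy $j$, one has $\Lambda_j=\delta_j^2/2-\delta_j\zeta_j$ with $\delta_j=V_j-m_j$. Since $V_j\ge m_j/(1-x_j)$, expanding the square gives $\delta_j^2\le w_j^2(m_j^2+1)+w_j$. Thus

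$$\mathbb E\Lambda_j\le e_j+w_j\le e_j+\varepsilon w_j^2,\qquad\operatorname{Var}\Lambda_j\le2w_j^2(m_j^2+1).$$

Summing over $j$ gives $\mathbb E\Lambda\le(1+4\varepsilon)L_0$ and $\operatorname{Var}\Lambda\le24L_0/\varepsilon^2$. Therefore

$$\mathbb P(\Lambda>(1+5\varepsilon)L_0)\le48\varepsilon.\tag{10}$$

**The change of measure.** Outside the events in (9) and (10), condition on $V$ and change the law of $Z$ to $\mathcal N(V,I)$. This yields

$$\mathbb E\phi(Z)\le176\varepsilon+e^{(1+5\varepsilon)L_0}e^{-L}\le176\varepsilon+e^{-\varepsilon L}\le177\varepsilon.\qquad\square$$

### C. Regret analysis

*Proof of Theorem 2.* Fix an optimal arm. Every round of phase $p$ has $t\le e^{(p-1)^2}$, so at most $p^3$ of the sizes $n_{p,i}$ can be used in that phase. Call the phase *bad* if the optimal arm's index is below $r_*^2$ at one of these sizes. By (6), the total number $J$ of rounds in bad phases satisfies

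$$\mathbb EJ\le\sum_{p\ge2}e^{(p-1)^2}\,p^3\,Cp^2e^{-p^2}\le C.$$

Let $\bar p=p(T)$, and let $\tau$ be as in Lemma 3. Suppose arm $a$ is pulled in a round $2K<t\le T$ whose phase $p$ is not bad. Let $i$ be the largest integer with $n_{p,i}\le N_a(t-1)$. Then $I_{a,n_{p,i},p}\ge r_*^2$. Since $N_a(t-1)$ is a multiple of $M$ smaller than $n_{p,i+1}$,

$$N_a(t-1)<2Me^{(i+1)/p}\le\tau.$$

Considering the last such round, or the initialization if there is none, gives $N_a(T)\le\tau+2M+MJ$.

Finally, $\sqrt{\log T}\le\bar p\le\sqrt{\log T}+2$. Lemma 1(ii) therefore gives

$$n_a^*(\bar p^2)\le(1+2/\sqrt{\log T})^2\,n_a^*(\log T).$$

Lemma 3 completes the proof. □

*Proof of Corollary 1.* Combine Theorem 2 with Lemma 1(iv), and use $\Gamma_a=\Delta_a(r_*+\|\mu_a\|)$. □

*Proof of Theorem 3.* Assume $\varepsilon<1/200$, since otherwise the claim is trivial. Take $n$ from Lemma 4, applied to arm $a$ with $r=r_*$. Let

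$$E=\{N_a(T)\le\min(n,MT/2)\}.$$

The event $E$ is determined by the first $\lfloor n\rfloor$ rewards of arm $a$, the rewards of the other arms, and the policy's random seed.

These $\lfloor n\rfloor$ rewards can be simulated from one $\mathcal N(\nu,\Sigma_a/n)$ observation without knowing their mean $\nu$. To do so, add independent $\mathcal N(0,(1/\lfloor n\rfloor-1/n)\Sigma_a)$ noise to obtain the sample mean, and then draw the Gaussian residuals independently of it. If $n<1$, nothing needs to be simulated.

Let $\phi$ be the conditional probability of $E$ given this observation. The hypothesis of the theorem implies that $\phi$ meets the condition of Lemma 4. So $\mathbb P(E)\le177\varepsilon$ on the original instance, and

$$\mathbb EN_a(T)\ge(1-177\varepsilon)(1-10\varepsilon)\min\{n_a^*(L),MT/2\}.\qquad\square$$

*Proof of Corollary 2.* Since $\Gamma_a\ge\Delta_a^2$, Lemma 1(iv) gives

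$$n_a^*(\log T)\le C\|\Sigma_a\|_F\log T/\Delta_a^2.$$

This is at most $T^{o(1)}$ along a subpolynomial sequence. By Theorem 2, DQ-UCB is uniformly efficient.

Now fix a uniformly efficient policy and a subpolynomial sequence of Gaussian instances. Put $\varepsilon_0=(\log T)^{-1/5}$. Consider all instances obtained by replacing one suboptimal mean $\mu_a$ by a vector $\nu$ with $\|\nu\|^2\ge r_*^2+\varepsilon_0\Gamma_a$. In each, arm $a$ is the unique optimal arm. For large $T$, the smallest gap is at least $\varepsilon_0\Delta_a/3$, because $\Gamma_a\ge r_*\Delta_a$ and $\Delta_a\le r_*$. Every sequence of these altered instances is therefore subpolynomial.

Let $Q_T$ be the supremum of the expected number of suboptimal pulls over the altered instances. Choosing a near-maximizer for each $T$ shows that $Q_T\le T^{o(1)}$. Put

$$L=\log\frac T{\max(1,2Q_T)}=(1-o(1))\log T.$$

On every altered instance, Markov's inequality gives $\mathbb P(N_a(T)\le MT/2)\le2Q_T/(MT)\le e^{-L}$. Also $L^{-1/5}\ge\varepsilon_0$, so Theorem 3 applies.

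For large $T$, one has $n_a^*(L)\le MT/2$. By Lemma 1(ii), $n_a^*(L)\ge(L/\log T)\,n_a^*(\log T)$. This proves the lower bound, and Theorem 2 shows that DQ-UCB attains it. □
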